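\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Berry--Esseen bounds for the Sliced 1-Wasserstein distance and the max-Sliced 1-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tests based on sliced Wasserstein distances are often calibrated with a limit distribution, so their accuracy depends on how fast the limit is approached. Xu and Huang proved a central limit theorem for the max-Sliced 1-Wasserstein distance under $4+\delta$ moments, without a rate. We prove a Berry--Esseen bound for this distance, and for the Sliced 1-Wasserstein distance, under a weak moment of any order $q>2$. In every fixed dimension, and with no regularity assumption, the Kolmogorov distance to the limit law is at most $n^{-\min\{1/2-1/q,\,1/3\}}$ up to logarithmic factors. The exponent is optimal for $2<q\le 6$. We also give the necessary and sufficient condition for the underlying function class to be Donsker. As an application, we obtain the same rate for the error in the level of a bootstrap two-sample test.
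\end{abstract}

\maketitle

\section{Introduction}
The Sliced and the max-Sliced 1-Wasserstein distances, $SW_1$ and $MSW_1$, compare two probability measures on $\R^d$ through their one-dimensional projections. Under moment conditions, the distance between a measure $P$ and its empirical measure $P_n$ is of order $n^{-1/2}$ in every dimension. This makes both distances natural test statistics.

Xu and Huang \cite{XH} found the limit laws. They showed that the central limit theorem for $SW_1$ holds exactly when $\int_0^\infty\sqrt{P(\|x\|>s)}\,ds<\infty$. Their Theorem 2 states that $\sqrt n\,MSW_1(P_n,P)$ converges to the supremum of a Gaussian process when $P$ has $4+\delta$ moments. Neither result says how close the statistic is to its limit for a given $n$. This paper bounds that error, under weaker assumptions for $MSW_1$.

\subsection{Contributions}
\begin{itemize}
\item We replace the $4+\delta$ moments in \cite[Theorem 2]{XH} by a necessary and sufficient condition (Theorem \ref{clt}).
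\item Our main result is a Berry--Esseen bound for $MSW_1$ and $SW_1$ (Theorem \ref{be}). If $P(\|x\|>s)=O(s^{-q})$ with $q>2$, the error is at most $n^{-\min\{1/2-1/q,1/3\}}$ up to logarithms. The exponent of $n$ does not depend on $d$.
\item We prove a lower bound with the same exponent for all $2<q\le6$ and all $d$ (Theorem \ref{low}).
\item We show that the multiplier bootstrap calibrates the two-sample test with the same accuracy (Theorem \ref{test}).
\end{itemize}

\subsection{Related works}
The central limit theorem on the line is due to del Barrio, Gin\'e and Matr\'an \cite{BGM}. Limit laws for both sliced distances were obtained in \cite{XH} and, concurrently, in \cite{GKRS}. Boedihardjo \cite{Bo} proved a dimension-free bound $\E\,MSW_1(P_n,P)=O(n^{-1/2})$ under $2+\delta$ moments. The short proof of Theorem \ref{clt} uses the Vapnik--Chervonenkis (VC) property of half-spaces, a known device for such bounds \cite{NSGK,HRW}.

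Gaussian and bootstrap approximations for Wasserstein statistics were studied in \cite{IOH} and, for the max-Sliced distance in high dimension, by Hu and Lin \cite{HL}. The usual way to approximate the supremum of an empirical process is to replace it by a maximum of $p$ coordinates \cite{CCK}. For such maxima with arbitrary covariance, the rate was recently improved to $n^{-1/3}$ \cite{GZ} and then to nearly $n^{-1/2}$ \cite{CCKK} (see also \cite{LM}), times powers of $\log p$. In our problem these powers matter. Even for bounded data, a uniform $\eta$-net of the function class has $\log p\asymp1/\eta$, and chaining bounds the discretization error by $\sqrt\eta$. Balancing this against $(\log p)^{3/2}/\sqrt n$ gives only $n^{-1/8}$. Another route is strong approximation, which is very accurate on the line \cite{KMT}, but the classical multivariate couplings have exponent $1/(2d)$ \cite{Ma}. We know of no earlier result that identifies the optimal exponent for $MSW_1$ or $SW_1$ when $d\ge2$.

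Our proof borrows several tools. Martingale embeddings were used for quantitative central limit theorems by Eldan, Mikulincer and Zhai \cite{EMZ}. The estimate of Gaussian surface integrals along normal rays follows Nazarov \cite{Na}. Lemma \ref{squares} is a weighted form of the restricted isometry estimates based on Maurey's method \cite{RV,HR}, and it uses an exponential inequality from \cite{BT}. The smooth maximum and the final recursion are standard in normal approximation \cite{CCK,Be}. What we add is a way to control the covariance error of the embedding by the curvature of a level set of the distance. This avoids discretizing the Lipschitz functions.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the uniform probability on $\mathbb S^{d-1}$, and $Lip_{1,0}$ for the 1-Lipschitz functions on $\R$ that vanish at $0$. The variables $X_1,\dots,X_n$ are i.i.d.\ with law $P$, and $P_n$ is their empirical measure. The centered Gaussian process with covariance $\mathrm{Cov}_P(f,f')$ is $G_P$. Finally,
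\[
\Lambda(P)=\int_0^\infty\sqrt{P(\|x\|>s)}\,ds,\qquad d_K(T,T')=\sup_{t\in\R}|\PP(T\le t)-\PP(T'\le t)|.
\]

\section{Background}
\subsection{The Wasserstein Distance}
Put $e_{\theta,s}(x)=1\{\theta^Tx>s\}$ for $s\ge0$ and $e_{\theta,s}(x)=-1\{\theta^Tx\le s\}$ for $s<0$. This function vanishes when $\|x\|<|s|$, and
\begin{equation}\label{rep}
g(\theta^Tx)=\int_\R g'(s)\,e_{\theta,s}(x)\,ds,\qquad g\in Lip_{1,0}.
\end{equation}
Let $y=P-P'$, where $P$ and $P'$ have first moments. The 1-Wasserstein distance between their projections on $\theta$ is
\[
Z_\theta(y):=\sup_{g\in Lip_{1,0}}|y(g(\theta^T\cdot))|=\int_\R|y(e_{\theta,s})|\,ds .
\]

\subsection{Sliced 1-Wasserstein Distance and max-Sliced 1-Wasserstein Distance}
As in \cite{XH}, let $\cF=\{g(\theta^T\cdot):g\in Lip_{1,0},\ \theta\in\mathbb S^{d-1}\}$. The first expression for $Z_\theta(y)$ also makes sense for a process $y$ indexed by $\cF$. Throughout, $D$ stands for either of the seminorms
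\[
D(y)=\int Z_\theta(y)\,d\sigma(\theta)\qquad\text{or}\qquad D(y)=\sup_\theta Z_\theta(y)=\|y\|_\cF .
\]
Thus $D(P-P')$ is $SW_1(P,P')$ in the first case and $MSW_1(P,P')$ in the second.

\section{Central Limit Theorem for the Max-Sliced 1-Wasserstein Distance}
We first determine when the limit exists.

\begin{theorem}\label{clt}
Let $P$ have a finite first moment. The following are equivalent:
\begin{enumerate}
\item $\cF$ is $P$-Donsker;
\item $\sqrt n\,MSW_1(P_n,P)$ is stochastically bounded;
\item $\Lambda(P)<\infty$.
\end{enumerate}
In this case $\sqrt n\,D(P_n-P)\xrightarrow{d}D(G_P)$, and $\E\|G_P\|_\cF\le C\sqrt d\,\Lambda(P)$ with $C$ absolute.
\end{theorem}

\section{Rate of Convergence for $SW_1$ and $MSW_1$}
\subsection{Upper bound}
We assume that, for some $q>2$,
\begin{equation}\label{tail}
\sup_{s>0}s^q\,P(\|x\|>s)<\infty,\qquad\text{and we set}\qquad\gamma=\min\Big\{\frac12-\frac1q,\ \frac13\Big\}.
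\end{equation}

\begin{theorem}\label{be}
Under \eqref{tail}, there are $a=a(d,q)$ and $C=C(P,q)$ such that, for both choices of $D$ and all $n\ge2$,
\[
\sup_{t\in\R}\Big|\PP\big(\sqrt n\,D(P_n-P)\le t\big)-\PP\big(D(G_P)\le t\big)\Big|\le C\,n^{-\gamma}(\log n)^a .
\]
\end{theorem}

\begin{remark}
Under the hypothesis of \cite[Theorem 2]{XH} the error is $o(n^{-1/4})$. The measure $P$ may be discrete or singular, and no anti-concentration property of the limit is assumed.
\end{remark}

\subsection{Lower bound}
A sample of size $n$ does not see the tail beyond the level $n^{1/q}$, while the Gaussian limit does. The resulting bias gives the following bound.

\begin{theorem}\label{low}
Let $d\ge1$ and $2<q\le6$. Let $P$ be the law of $(\xi,0,\dots,0)$, where $\PP(\xi>s)=s^{-q}$ for $s\ge1$. There is $c>0$ such that, for both choices of $D$ and all large $n$,
\[
d_K\big(\sqrt n\,D(P_n-P),\,D(G_P)\big)\ge c\,n^{-\gamma}(\log n)^{-1/2}.
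\]
\end{theorem}

\begin{remark}
Taking a slightly larger tail index shows that, for $2<q<6$, the exponent cannot be increased under the stronger assumption $\E\|X_1\|^q<\infty$ either.
\end{remark}

\section{Application}
\subsection{Two-Sample Testing}
Fix $b\ge1$ and real weights with $\sum_i\omega_i^2=1$ and $\max_i|\omega_i|\le b/\sqrt n$. Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the data, and define
\[
T=D\Big(\sum_{i=1}^n\omega_i(\delta_{X_i}-P)\Big),\qquad
T^*=D\Big(\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\delta_{X_i}-P_n)\Big).
\]
Equal weights give $T=\sqrt n\,D(P_n-P)$. Suppose instead that the data consist of two samples of sizes $m$ and $n-m$, both at least $n/b^2$, with empirical measures $P'$ and $P''$. Under the null hypothesis of a common law $P$, the statistic $\sqrt{m(n-m)/n}\,D(P'-P'')$ also has the form $T$. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $T^*$ given the data.

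\begin{theorem}\label{test}
Suppose that $P$ satisfies \eqref{tail} and has infinite support. There are $a=a(d,q)$ and $C=C(P,q,b)$ such that, for all $n\ge2$,
\[
d_K(T,D(G_P))+\sup_{0<\alpha<1}|\PP(T>c_\alpha)-\alpha|\le C\,n^{-\gamma}(\log n)^a .
\]
\end{theorem}

\section{Concluding Remarks}
Theorems \ref{be} and \ref{low} determine the optimal exponent in the central limit theorems of \cite{XH} for $2<q\le6$. For $q>6$ we prove the exponent $1/3$ but do not claim that it is optimal. We expect the correct value to be $1/2-1/q$ for all $q$. Our constants depend on $P$, and the power of the logarithm depends on $d$, so the results do not cover dimensions that grow with $n$.

\section{Appendix}
\subsection{Proof of Theorem \ref{clt}}
Clearly (1) implies (2). If (2) holds, the scaled empirical Wasserstein distance of each coordinate is stochastically bounded. By \cite[Theorem 2.1(b)]{BGM}, each coordinate has finite $\Lambda$, and (3) follows.

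Assume (3), so that $\E\|X_1\|^2<\infty$, and write $\mathbb G_n=\sqrt n(P_n-P)$. For a class of indicators with VC dimension $v$ and envelope $1_B$, we have $\E\sup|\mathbb G_n|\le C\sqrt{vP(B)}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Apply this, for each $s$, to the half-spaces defining $e_{\theta,s}$, with $B=\{\|x\|\ge|s|\}$. If $f^r$ denotes the integral \eqref{rep} restricted to $[-r,r]$, we get
\begin{equation}\label{vc}
\sup_n\E\sup_{f\in\cF}|\mathbb G_n(f-f^r)|\le C\sqrt d\int_r^\infty\sqrt{P(\|x\|>s)}\,ds .
\end{equation}
On $[-r,r]$, the class $Lip_{1,0}$ has $\eta$-entropy at most $Cr/\eta$ in the uniform norm. Also $|g(\theta^Tx)-g(\theta'^Tx)|\le\|\theta-\theta'\|\|x\|$. So $\{f^r:f\in\cF\}$ has $L^2(P)$ bracketing entropy $O(1/\eta)$ and is Donsker. Letting $r\to\infty$ in \eqref{vc} shows that $\mathbb G_n$ is asymptotically tight in $\ell^\infty(\cF)$. Its marginals converge, so (1) holds. The last assertions follow from the continuous mapping theorem and from \eqref{vc} with $r=0$. \qed

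\subsection{Preliminaries for Theorems \ref{be} and \ref{test}}
If $P$ has finite support, Theorem \ref{be} follows from the $O(n^{-1/2})$ Berry--Esseen bound over convex sets in a fixed dimension \cite{Be}. So let $P$ have infinite support. Condition \eqref{tail} persists when $q$ decreases, so we assume $q\le6$. We may also assume that $n$ is large. Put
\[
L=\log n,\qquad R=n^{1/q},\qquad\rho=R/\sqrt n=n^{-\gamma},\qquad L_t=L/(t\wedge1).
\]
Constants $C,c$ may depend on $P,q,b$. Exponents $a$ depend only on $d,q$. All of them may change from line to line. We fix $c_0=c_0(d,q)>0$ so small that, for $t\ge n^{-c_0}$, each of the finitely many powers $L_t^a$ used below is at most $\min(R,1/\rho)$; these exponents do not depend on $c_0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $e^{-cL^2}$. This is preserved by intersecting $n^{O(1)}$ events.

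\smallskip\noindent\textbf{A finite model.}
Let $[x]$ be obtained by rounding each coordinate of $x$ toward zero to a multiple of $n^{-3}$. This map splits the ball $\{\|x\|\le R\}$ into at most $n^{4d}$ fibres. Let $B$ be the union of the complement of the ball and the fibres of mass less than $n^{-5d}$. Then $p:=P(B)\le C/n$. Put $P^0=P(\cdot\mid B^c)$, and let $Q$ be the image of $P^0$ under $[\cdot]$. The support $\cX$ of $Q$ has at most $n^{4d}$ points, and
\[
\|x\|\le R\ \text{ and }\ Q(\{x\})\ge n^{-5d}\ \text{ on }\cX,\qquad Q(\|x\|\ge s)\le Cs^{-q}.
\]

Let $\cH$ be the space of functions on $\cX$ modulo constants, with inner product $\ip uv=\mathrm{Cov}_Q(u,v)$ and norm $|\cdot|_Q$. We identify a signed measure $y$ on $\cX$ of total mass zero with the vector such that $\ip yu=\int u\,dy$. Then $G:=G_Q$ is the standard Gaussian vector of $\cH$. The covariance form of any probability measure on $\cX$ is an operator between $0$ and $n^{5d}I$. For symmetric operators, $\ip\cdot\cdot$ is the trace inner product.

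Let $\cD$ consist of the restrictions to $\cX$ of the functions $2^ke_{\theta,s}$, where $|s|\le R$ and $k$ is the integer with $2^k\le1+|s|<2^{k+1}$. By Sauer's lemma, $\#\cD\le n^{O(1)}$. Let $\cV$ be the absolutely convex hull of $\cD$. Every $w\in\cV$ satisfies $|w(x)|\le1+\|x\|$, and hence $|w|_Q\le C$. By \eqref{rep},
\begin{equation}\label{hull}
(1+|s|)e_{\theta,s}\in2\cV,\qquad\cF\subset4L\cV,\qquad D(y)\le4L\max_{u\in\cD}|\ip yu| .
\end{equation}

\smallskip\noindent\textbf{A weight operator.}
Write $\bar w(x,x')=(w(x)-w(x'))/\sqrt2$, so that $|w|_Q^2=\int\bar w^2dQ^{\otimes2}$. Let $\cX_k$ be the set of pairs in $\cX^2$ with $2^k\le1+\max(\|x\|,\|x'\|)<2^{k+1}$. Only the $O(L)$ indices with $1\le2^k\le2R$ occur, and $Q^{\otimes2}(\cX_k)\le C2^{-kq}$. Define a symmetric operator $A$ by
\[
\ip{Aw}w=\sum_k\beta_k\int_{\cX_k}\bar w^2\,dQ^{\otimes2},\qquad\beta_k=\rho\,2^{k(q/2-1)}\le4 .
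\]
Then $0\le A\le4I$. For $w\in\cV$ we have $|\bar w|\le2^{k+2}$ on $\cX_k$, so Cauchy--Schwarz gives
\begin{equation}\label{Aw}
|Aw|_Q^2\le\sum_k\beta_k^2\int_{\cX_k}\bar w^2\,dQ^{\otimes2}\le CL\rho^2 .
\end{equation}
The restriction $q\le6$ is needed for the bound
\begin{equation}\label{six}
\frac{4^k}{n}\Big(1+\frac1{\beta_k}\Big)\le4\rho^2+\frac{(2R)^{3-q/2}}{n\rho}\le C\rho^2 .
\end{equation}

\smallskip\noindent\textbf{Test functions.}
For $r\in\{1,2,4,\dots\}$ with $r\le R$, partition $\cX$ into $J_r\le Cr^{qd}$ cells: the set $\{\|x\|>r\}$, and subsets of $\{\|x\|\le r\}$ of diameter at most $r^{1-q}$. Let $\Pi_r$ be the conditional expectation under $Q$ given this partition. It is an orthogonal projection of $\cH$. Let $\cU$ consist of $\cD$, the centered representatives of $A\cD$, the indicators of all these cells, and all functions $(I-\Pi_r)e_{\theta,s}$. Then $\#\cU\le n^{O(1)}$.

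\begin{lemma}\label{coarse}
Let $t\ge n^{-c_0}$.
\begin{enumerate}
\item Suppose that $|\ip zu|\le3L^2(|u|_Q+n^{-1/2}\|u\|_\infty)$ for all $u\in\cU$. If $f\in\operatorname{conv}\cF$ and $\ip zf\ge t/2$, then $|f|_Q\ge L_t^{-a}$.
\item $\PP(D(G)\le t/2)\ge\exp(-L_t^a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $t\le1$. The function $e_{\theta,s}$ is constant on each inner cell that is not split by its hyperplane. Therefore
\[
|(I-\Pi_r)e_{\theta,s}|_Q^2\le Q(|\theta^Tx-s|\le r^{1-q})\,1_{\{|s|\le r\}}+C\max(r,|s|)^{-q}.
\]
Take square roots and integrate, using Cauchy--Schwarz for the first term:
\begin{equation}\label{res}
\int|(I-\Pi_r)e_{\theta,s}|_Q\,ds\le Cr^{1-q/2}.
\end{equation}
Choose the smallest dyadic $r$ with $r^{q/2-1}\ge L_t^3$, and put $J=J_r$. Then $r,J\le L_t^a$.

(1) By \eqref{rep} and \eqref{res}, $|\ip z{(I-\Pi_r)f}|\le CL^2(r^{1-q/2}+\rho)$. Write $\Pi_rf-Qf=\sum_jf_j1_{B_j}$, where the $B_j$ are the cells. We have $\sum_jf_j^2Q(B_j)\le|f|_Q^2$ and $|f_j|\le2R$. Hence $|\ip z{\Pi_rf}|\le3L^2(\sqrt J|f|_Q+2J\rho)$. By the choices of $r$ and $c_0$, it follows that $t/2\le t/4+3L^2\sqrt J|f|_Q$.

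(2) By \eqref{res} and the Gaussian maximal inequality over $\cU$,
\[
\E\|(I-\Pi_r)G\|_\cF\le C\sqrt L\,r^{1-q/2}\le t/8 .
\]
Also $\|\Pi_rG\|_\cF\le C|\Pi_rG|_Q$. The two components of $G$ are independent and $\Pi_r$ has rank at most $J$. So the probability is at least $\frac12(ct/\sqrt J)^J$.
\end{proof}

From now on, $F(t)=\PP(D(G)\le t)$ and $F'$ is its right derivative.

\begin{lemma}\label{anti}
The function $F$ is continuous on $\R$ and locally Lipschitz on $(0,\infty)$, and $F(4n^{-c_0})\le1/n$. For every fixed $a'\ge0$ there is $a=a(a',d,q)$ such that $L_t^{a'}F'(t)\le L^a$ for $t\ge n^{-c_0}$. In particular,
\begin{equation}\label{lip}
F(t+\eta)-F(t)\le L^a\eta+1/n\qquad(t\in\R,\ \eta>0).
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$ and distinct points $x_0,\dots,x_k$ in the support of $P$. Let $f_j(x)=\|x-x_j\|-\|x-x_0\|$ for $1\le j\le k$. Since $\|x\|=c_d\int|\theta^Tx|\,d\sigma$, we have $|\ip y{f_j}|\le2c_dD(y)$.

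The $P$-covariance matrix of the $f_j$ is nonsingular. Indeed, suppose that $\sum_{j=0}^k\lambda_j=0$ and that $\sum_j\lambda_j\|x-x_j\|$ is constant on the support. Then
\[
0=\sum_{i,j}\lambda_i\lambda_j\|x_i-x_j\|=-2c_d\iint\Big(\sum_j\lambda_j1\{\theta^Tx_j\le s\}\Big)^2ds\,d\sigma(\theta),
\]
which forces $\lambda=0$. The $Q$-covariance matrix converges to the $P$-covariance matrix as $n\to\infty$. Hence $F(t)\le C_kt^k$ for all $t>0$ and all large $n$. A large $k$ gives $F(4n^{-c_0})\le1/n$.

By Pr\'ekopa's theorem, $\log F$ is concave on $(0,\infty)$, which gives the regularity statements. For $t\ge n^{-c_0}$, concavity and Lemma \ref{coarse}(2) give
\[
F'(t)\le\frac{2F(t)}t\log\frac1{F(t/2)}\le L_t^aF(t).
\]
Now use $F(t)\le\min(1,C_kt^k)$ with $k\ge a+a'$.
\end{proof}

\begin{lemma}\label{squares}
Let $0<h\le1$. Let $\chi_i$ be finitely many i.i.d.\ points of $\cX^2$ whose law $\mu$ agrees with $h^2Q^{\otimes2}$ off the diagonal. Let $p_i\in[0,C/n]$ be weights with sum $1$, and put
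\[
Y=\sup_{w\in\cV}\Big(\Big|\sum_ip_i\bar w(\chi_i)^2-h^2|w|_Q^2\Big|-h\ip{Aw}w\Big)_+ .
\]
Then $(\E Y^{L^2})^{1/L^2}\le CL^5\rho^2$.
\end{lemma}

\begin{proof}
Put $\hat\mu=\sum_ip_i\delta_{\chi_i}$. Fix $k$ and $0<\beta\le1$, and consider the functions $v=2^{-k-2}\bar w1_{\cX_k}$, $w\in\cV$. They form the absolutely convex hull of $n^{O(1)}$ functions bounded by $1$, on a set of $n^{O(1)}$ points. By random sampling and Hoeffding's inequality, each $v$ is uniformly within $\lambda$ of an average of $\lceil CL/\lambda^2\rceil$ generators or their negatives. So there is a $\lambda$-net of cardinality at most $\exp(CL^2/\lambda^2)$ for $0<\lambda\le1$.

Let $\lambda_j=2^{-j}$ for $0\le j\le J:=\lceil\log_2n\rceil$. Put $v_0=0$. For $j\ge1$, take a point $\tilde v_j$ of the $\lambda_j$-net nearest to $v$, and put $v_j=\operatorname{sign}(\tilde v_j)(|\tilde v_j|-\lambda_j)_+$. Pointwise, $|v_j|\le|v|$ and $|v-v_j|\le2\lambda_j$. Thus $|v^2-v_J^2|\le4/n$. The increment $\Delta_j=v_j^2-v_{j-1}^2$ satisfies $|\Delta_j|\le12\lambda_j|v|$, and it ranges over at most $\exp(CL^2/\lambda_j^2)$ functions.

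For real $u$ we have $e^{u-u^2/2}\le1+u+u^2/2$, because the derivative of $\log(1+u+u^2/2)-u+u^2/2$ has the sign of $u$. Apply this to $u=\pm\kappa np_i\Delta(\chi_i)$, for a fixed function $\Delta$ and $\kappa>0$. Independence and Markov's inequality give, with probability at least $1-2e^{-y}$,
\[
|(\hat\mu-\mu)\Delta|\le C\kappa(\hat\mu+\mu)\Delta^2+\frac y{\kappa n}.
\]
At level $j$, take $\kappa=c\beta/(J\lambda_j^2)$ and $y=CL^2/\lambda_j^2+x$. A union bound and summation over $j$ show that, with probability at least $1-e^{-x}$, all $v$ satisfy
\[
|(\hat\mu-\mu)v^2|\le\frac\beta4(\hat\mu+\mu)v^2+\frac{CL(L^3+x)}{\beta n}.
\]
Since $\hat\mu v^2\le\mu v^2+|(\hat\mu-\mu)v^2|$, the first term on the right may be replaced by $\beta\mu v^2$ after increasing $C$. Choose $\beta=\min(1,\beta_k/h)$ and multiply by $4^{k+2}$. By \eqref{six},
\[
|(\hat\mu-\mu)(\bar w^21_{\cX_k})|\le h\beta_k\int_{\cX_k}\bar w^2\,dQ^{\otimes2}+CL(L^3+x)\rho^2\qquad(w\in\cV).
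\]
Integrate this tail bound and sum over $k$ using Minkowski's inequality.
\end{proof}

For the last lemma, let $K\subset\cH$ be a compact convex body with smooth boundary. Let $\nu$ be its outer unit normal, $\II\ge0$ its second fundamental form extended by $\II\nu=0$, and $H=\operatorname{tr}\II$. Fix $y\in\cH$ and $0<h\le1$. Let $\varphi$ be the density of $y+hG$, and write $\zeta=(z-y)/h$. Integrals over $\partial K$ are with respect to surface measure in $z$.

\begin{lemma}\label{geom}
\begin{enumerate}
\item For every symmetric operator $E$,
\[
\ip E{\nabla_y^2\PP(y+hG\in K)}=-\frac1h\int_{\partial K}\ip{E\nu}\zeta\varphi
=\int_{\partial K}\Big[\ip{E\nu}\nu\Big(H-\frac{\ip\zeta\nu}h\Big)-\ip E\II\Big]\varphi .
\]
\item Let $0<\ell\le h$, and suppose that $|\ip\zeta\nu|\le h/\ell$ on a Borel set $N\subset\partial K$. Then
\[
\int_N(1+\ell H)\varphi\le\frac C\ell\,\PP\big(y+hG\in\{z+s\nu(z):z\in N,\ 0<s\le\ell\}\big).
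\]
\item For every Borel set $\mathcal B\subset\cH$,
\[
\int_{\partial K\cap\{\zeta\in\mathcal B\}}(1+|\zeta|_Q+H)\varphi\le\frac C{h^2}\,\E\big[(1+|G|_Q)^21\{\operatorname{dist}(G,\mathcal B)\le1\}\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The left side is $\int_K\operatorname{div}(E\nabla\varphi)=\int_{\partial K}\ip{E\nu}{\nabla\varphi}$, and $\nabla\varphi=-\zeta\varphi/h$. The tangential field $E\nu-\ip{E\nu}\nu\nu$ has surface divergence $\ip E\II-\ip{E\nu}\nu H$. Integration by parts on $\partial K$ gives the second equality.

(2) By convexity, $(z,s)\mapsto z+s\nu(z)$ is injective for $s>0$. Its Jacobian is $\det(I+s\II)\ge1+sH$. Also $\varphi(z+s\nu)\ge e^{-3/2}\varphi(z)$ for $z\in N$ and $s\le\ell$. Integrate in $s$.

(3) For $j\ge1$, apply (2) with $\ell=h/j$ to the part where $j-1\le|\zeta|_Q<j$. There $1+|\zeta|_Q+H\le(2j/h)(1+\ell H)$. The resulting events are disjoint. On the $j$-th one, $\operatorname{dist}(G,\mathcal B)\le1$ and $1+|G|_Q\ge j/2$. Sum over $j$.
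\end{proof}

\subsection{A comparison for martingales}
\begin{proposition}\label{comp}
Let $(S_\tau)_{\tau\ge0}$ be a continuous martingale in $\cH$ with $S_0=0$, limit $S_\infty$, and quadratic variation $\Gamma_\tau\,d\tau$, where $0\le\Gamma_\tau\le n^{5d}I$. Suppose that for each $\tau$ with $h:=e^{-\tau/2}\ge\rho$, the following hold w.o.p., with a constant $c$ independent of $\tau$:
\begin{itemize}
\item[(a)] $|\ip{(\Gamma_\tau-h^2I)w}w|\le h\ip{Aw}w+L^6\rho^2$ for all $w\in\cV$;
\item[(b)] $|\ip{S_\tau}u|\le L^2(|u|_Q+n^{-1/2}\|u\|_\infty)$ for all $u\in\cU$;
\item[(c)] $D(S_\infty-S_\tau)\le L^4h$.
\end{itemize}
Then $d_K(D(S_\infty),D(G))\le L^a\rho$.
\end{proposition}

\begin{proof}
We only use times with $h\ge\rho$, and these satisfy $\tau\le L$. Take $G$ independent of the martingale, and put $Y_\tau=S_\tau+hG$.

\smallskip\noindent\textbf{Step 1: smoothing the distance.}
Let
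\[
\psi_s(x)=\sqrt{x^2+\rho^2(1+|s|)^{-2}},\qquad\tilde Z_\theta(y)=\int_{-R}^R\psi_s(\ip y{e_{\theta,s}})\,ds .
\]
For $SW_1$, put $M=\int\tilde Z_\theta\,d\sigma$. For $MSW_1$, put $M=\rho\log\sum_{\theta\in\Theta}\exp(\tilde Z_\theta/\rho)$. Here $\Theta$ is an $n^{-10d}$-net of the sphere, of size $n^{O(1)}$, containing a direction that separates the points of $\cX$. In both cases $M$ is smooth and convex, has compact sublevel sets, and satisfies
\[
|M(y)-D(y)|\le CL\rho+Cn^{-10d}|y|_Q .
\]
Since $\E|Y_\tau|_Q^2\le n^{10d}$, Markov's inequality gives
\begin{equation}\label{MD}
\PP(|M(Y_\tau)-D(Y_\tau)|>CL\rho)\le1/n .
\end{equation}

By \eqref{rep}, $f_\theta:=\nabla\tilde Z_\theta\in\cF$. So $\nabla M\in\operatorname{conv}\cF$, and $M$ is $C$-Lipschitz. The Hessian of $M$ is an average of the operators $\int\psi_s''\,e_{\theta,s}^{\otimes2}\,ds$, where $0\le\psi_s''\le(1+|s|)/\rho$. For $MSW_1$ there is the further term $(2\rho)^{-1}\sum_{\theta,\theta'}p_\theta p_{\theta'}(f_\theta-f_{\theta'})^{\otimes2}$, with probabilities $p_\theta\propto\exp(\tilde Z_\theta/\rho)$. By \eqref{hull}, there is a positive measure $m_z$ such that
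\begin{equation}\label{hess}
\nabla^2M(z)=\int v^{\otimes2}\,m_z(dv),\qquad\operatorname{supp}m_z\subset8L\cV,\qquad m_z(\cH)\le CL/\rho .
\end{equation}

\smallskip\noindent\textbf{Step 2: a differential inequality.}
Fix $t\ge n^{-c_0}$. Put $K=\{M\le t\}$, $\Phi(\tau,y)=\PP(y+hG\in K)$ and $\Psi_\tau(t)=\PP(M(Y_\tau)\le t)$. As $M(0)\le CL\rho\le t/2$, the body $K$ has smooth boundary. Since $\partial_\tau\Phi=-\frac12h^2\Delta\Phi$, It\^o's formula shows that $\Psi_\tau(t)$ is absolutely continuous in $\tau$, with
\[
\partial_\tau\Psi_\tau(t)=\tfrac12\E\ip E{\nabla^2\Phi(\tau,S_\tau)},\qquad E=\Gamma_\tau-h^2I .
\]
We claim that, for some $a_1=a_1(d,q)$ and almost every $\tau$,
\begin{equation}\label{diff}
|\partial_\tau\Psi_\tau(t)|\le L_t^{a_1}\frac\rho h\big[\Psi_\tau(t+h(t\wedge1))-\Psi_\tau(t)\big]+\frac1n .
\end{equation}

Condition on $(S_\tau,\Gamma_\tau)$, and use Lemma \ref{geom} with $y=S_\tau$. For both $E$ and $A$, the integrands in part (1) are at most $n^{O(1)}(1+|\zeta|_Q+H)\varphi$ in absolute value. By part (3) with $\mathcal B=\cH$, the event where (a) or (b) fails contributes $o(1/n)$. So assume (a) and (b).

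Call $z\in\partial K$ \emph{good} if $|\ip\zeta u|\le2L|u|_Q$ for all $u\in\cU$, and let $N$ be the set of good points. If $G$ is within distance $1$ of a vector $\zeta$ that violates this condition, then $|\ip Gu|>L|u|_Q$ for some $u\in\cU$. This has probability at most $e^{-cL^2}$. By part (3) and Cauchy--Schwarz, $\partial K\setminus N$ also contributes $o(1/n)$ to these integrals.

Let $z=y+h\zeta$ be good. By (b), it satisfies the hypothesis of Lemma \ref{coarse}(1). By convexity, $\ip z{\nabla M(z)}\ge t-M(0)\ge t/2$. Hence $|\nabla M(z)|_Q\ge L_t^{-a}$, and so $\nu\in L_t^a\cV$. Since $\cU$ contains $\cD$ and $A\cD$, we obtain from \eqref{Aw}, (a) and $h\ge\rho$ that
\begin{equation}\label{normal}
|\ip\zeta\nu|\le L_t^a,\qquad|A\nu|_Q+|\ip\zeta{A\nu}|\le L_t^a\rho,\qquad|\ip{E\nu}\nu|\le L_t^ah\rho .
\end{equation}
By \eqref{hess},
\[
\II=|\nabla M(z)|_Q^{-1}\int(v-\ip v\nu\nu)^{\otimes2}\,m_z(dv),
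\]
and each vector $v-\ip v\nu\nu$ lies in $L_t^a\cV$. Apply (a) to these vectors after rescaling, and use the bound on the mass of $m_z$. This gives
\begin{equation}\label{curv}
|\ip E\II|\le h\ip A\II+L_t^a\rho .
\end{equation}
The term $\ip A\II$ need not be small pointwise. However, it is nonnegative, and Lemma \ref{geom}(1) applied to $A$ evaluates its integral:
\begin{align*}
h\int_N\ip A\II\varphi\le h\int_{\partial K}\ip A\II\varphi
&=\int_{\partial K}\big[\ip{A\nu}\zeta+\ip{A\nu}\nu(hH-\ip\zeta\nu)\big]\varphi\\
&\le L_t^a\rho\int_N(1+hH)\varphi+o(1/n).
\end{align*}
Now apply Lemma \ref{geom}(1) to $E$. With \eqref{normal} and \eqref{curv}, we obtain
\[
|\ip E{\nabla^2\Phi(\tau,y)}|\le L_t^a\rho\int_N(1+hH)\varphi+o(1/n).
\]
Finally, use Lemma \ref{geom}(2) with $\ell=hL_t^{-a}$, where $a\ge2$ is at least the exponent in \eqref{normal}. Since $M$ is $C$-Lipschitz, the normal segments lie in $\{t<M\le t+h(t\wedge1)\}$. Taking expectations proves \eqref{diff}.

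\smallskip\noindent\textbf{Step 3: integration.}
Put $t_0=2n^{-c_0}$, $h(t)=8L_t^{a_1}\rho$ and $\tau(t)=-2\log h(t)$. The function $\tau(t)$ is nondecreasing. Let
\[
\kappa=\sup\{|\Psi_\tau(t)-\Psi_0(t)|:t\ge t_0,\ 0\le\tau\le\tau(t)\},\qquad F^\sharp(t)=\sup_{[t/2,3t]}F' .
\]
Lemma \ref{anti} gives $L_t^{a_1}F^\sharp(t)\le L^a$ for $t\ge t_0$. For $t\ge t_0$ and $\tau\le\tau(t)$, the bracket in \eqref{diff} is at most $2\kappa+2/n+CLhF^\sharp(t)$, by \eqref{MD} at time $0$. Also $\int_0^{\tau(t)}e^{\tau/2}d\tau\le2/h(t)$. Integrating \eqref{diff} gives
\[
|\Psi_\tau(t)-\Psi_0(t)|\le\frac{\kappa+1/n}2+CL^2\rho\,L_t^{a_1}F^\sharp(t)+\frac Ln .
\]
Taking the supremum yields $\kappa\le L^a\rho$.

Let $t\ge2t_0$, and take $\tau=\tau(t/2)$ and $\eta=2L^4h(t/2)\le t/4$. By \eqref{hull}, $D(G)\le CL^2$ w.o.p. With (c) and \eqref{MD}, this shows that $|D(S_\infty)-M(Y_\tau)|\le\eta$ outside an event of probability $2/n$. Using the definition of $\kappa$ at the levels $t\pm\eta$, and \eqref{MD} at time $0$, we get
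\[
|\PP(D(S_\infty)\le t)-F(t)|\le\kappa+3/n+2\eta F^\sharp(t)\le L^a\rho .
\]
For $t<2t_0$, both distribution functions are at most their values at $2t_0$, and $F(2t_0)\le1/n$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{be}}
We prove that $d_K(T,D(G_P))\le L^a\rho$ for the general weights $\omega_i$ of Section 5.

\smallskip\noindent\textbf{Step 1: samples from $Q$.}
Let $\mu_\tau$ be the neutral Wright--Fisher diffusion without mutation, started at $Q$ \cite[Chapter 10]{EK}. It is a continuous martingale with values in the probability measures on $\cX$, and $\mu_\tau(u)$ has quadratic variation $\mathrm{Var}_{\mu_\tau}(u)\,d\tau$. For $x\ne x'$, the covariation of $\mu_\tau(x)$ and $\mu_\tau(x')$ is $-\mu_\tau(x)\mu_\tau(x')\,d\tau$. Hence
\begin{equation}\label{wf}
\E\,\mu_\tau(x)\mu_\tau(x')=e^{-\tau}Q(x)Q(x').
\end{equation}
It follows that $\mu_\infty=\delta_{X'}$ with $X'\sim Q$. For independent copies $\mu^i$, put
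\[
S_\tau=\sum_i\omega_i(\mu^i_\tau-Q).\quad\text{Then}\quad S_\infty=\sum_i\omega_i(\delta_{X_i'}-Q),\quad\Gamma_\tau=\sum_i\omega_i^2\,\mathrm{Cov}_{\mu_\tau^i}.
\]

Given the $\mu_\tau^i$, draw independent pairs $\chi_i\sim\mu_\tau^i\otimes\mu_\tau^i$. By \eqref{wf}, they satisfy the hypothesis of Lemma \ref{squares}. Moreover, $\ip{\Gamma_\tau w}w$ is the conditional expectation of $\sum_i\omega_i^2\bar w(\chi_i)^2$. Lemma \ref{squares}, Jensen's inequality and Markov's inequality give (a).

The variables $\ip{S_\tau}u$ and $\ip{S_\infty-S_\tau}u$ are sums of independent centered terms bounded by $2b\|u\|_\infty/\sqrt n$. Their variances are $(1-h^2)|u|_Q^2$ and $h^2|u|_Q^2$. Bernstein's inequality gives (b). It also gives $\max_{u\in\cD}|\ip{S_\infty-S_\tau}u|\le L^2h$ w.o.p., because $\|u\|_\infty/\sqrt n\le2\rho\le2h$ on $\cD$. By \eqref{hull}, this implies (c). Proposition \ref{comp} yields
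\begin{equation}\label{finite}
d_K(D(S_\infty),D(G))\le L^a\rho .
\end{equation}

\smallskip\noindent\textbf{Step 2: samples from $P$.}
Let $P^1=P(\cdot\mid B)$, or $P^1=\delta_0$ if $p=0$. Take independent variables $X_i^0\sim P^0$, $X_i^1\sim P^1$ and $I_i\sim\mathrm{Bernoulli}(p)$. We may assume that $X_i=X_i^{I_i}$ and $X_i'=[X_i^0]$. Then
\begin{equation}\label{U}
\frac1{\sqrt n}\sum_i\|X_i-X_i'\|\le U:=\frac1{\sqrt n}\sum_i\Big(I_i(\|X_i^1\|+R)+\sqrt d\,n^{-3}\Big).
\end{equation}
The variable $U$ is independent of $(X_i')$. Since $\int_B\|x\|\,dP\le Rp+CR^{1-q}\le CR/n$, we have $\E U\le C\rho$. The functions in $\cF$ are 1-Lipschitz, so
\begin{equation}\label{TS}
|T-D(S_\infty)|\le b(U+\E U).
\end{equation}
Condition on $U$ and use \eqref{lip} and \eqref{finite}. This gives $d_K(T,D(G))\le L^a\rho$.

\smallskip\noindent\textbf{Step 3: the Gaussian limit.}
By the law of total covariance, we may write
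\[
G_P=\sqrt{1-p}\,G_{P^0}+G',\qquad G'=\sqrt p\,G_{P^1}+\sqrt{p(1-p)}\,\xi\,(P^0-P^1),
\]
where $G_{P^0}$, $G_{P^1}$ and $\xi\sim N(0,1)$ are independent. By Theorem \ref{clt} and $\int\|x\|\,dP^1\le\Lambda(P^1)$,
\[
\E\|G'\|_\cF\le C\sqrt p\,(1+\Lambda(P^1))\le C(R\sqrt p+R^{1-q/2})\le C\rho .
\]
Realize $G$ as $G(f)=G_{P^0}(f([\cdot]))$, so that it is independent of $G'$. On the ball of radius $R$, the functions $f-f([\cdot])$, $f\in\cF$, are bounded by $\sqrt d\,n^{-3}$ and have $\eta$-entropy at most $CR/\eta$ in the uniform norm. Dudley's entropy bound gives $\E\|G_{P^0}-G\|_\cF\le C\sqrt{Rn^{-3}}\le C/n$. Also $\E\,p\|G_{P^0}\|_\cF\le C/n$. By Markov's inequality,
\[
|D(G_P)-D(G)|\le\|G'\|_\cF+n^{-1/2}
\]
outside an event of probability $Cn^{-1/2}$. Conditioning on $G'$ and using \eqref{lip}, we get $d_K(D(G_P),D(G))\le L^a\rho$. Together with Step 2, this proves the theorem. \qed

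\subsection{Proof of Theorem \ref{low}}
For this $P$, both distances are constant multiples of the Wasserstein distance of the first coordinate. So we may take $d=1$. Write $T_n=\sqrt n\,D(P_n-P)$. By \cite[Theorem 2.1]{BGM}, its limit has the law of $T_\infty=\int_1^\infty|\mathbb B(s^{-q})|\,ds$, where $\mathbb B$ is a Brownian bridge. Put $\beta=1/q\in[1/6,1/2)$. The substitution $\lambda=ns^{-q}$ gives
\[
\E T_\infty-\E T_n=\beta n^{\beta-1/2}\int_0^n\Big[\sqrt{2\lambda(1-\lambda/n)/\pi}-\E|\mathrm{Bin}(n,\lambda/n)-\lambda|\Big]\lambda^{-\beta-1}d\lambda .
\]
The bracket is $O(\min(\sqrt\lambda,1))$ uniformly in $n$. The first bound is Cauchy--Schwarz. The second follows from \cite{Go}: the 1-Wasserstein distance between a sum of centered i.i.d.\ variables $V_i$ and the normal law of the same variance is at most $\E|V_1|^3/\E V_1^2$.

A Poisson variable $N_\lambda$ satisfies $\E|N_\lambda-\lambda|=2\lambda\PP(N_\lambda=\lfloor\lambda\rfloor)$. By dominated convergence, the integral tends to $2I$, where
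\[
I=\int_0^\infty\big[(2\pi\lambda)^{-1/2}-\PP(N_\lambda=\lfloor\lambda\rfloor)\big]\lambda^{-\beta}d\lambda .
\]
We check that $I>0$. For $\lambda\in[k,k+1)$ with $k\ge1$, Stirling's bound gives
\[
\PP(N_\lambda=k)\le\frac1{\sqrt{2\pi k}}\le\frac1{\sqrt{2\pi\lambda}}+\frac{\lambda-k}{2\sqrt{2\pi}\,k^{3/2}} .
\]
So $[1,\infty)$ contributes at least $-\sum_kk^{-3/2}/(4\sqrt{2\pi})>-0.27$. On $[0,1]$ we have $e^{-\lambda}\le1-0.63\lambda$, so this interval contributes at least
\[
\frac1{\sqrt{2\pi}\,(1/2-\beta)}-\frac1{1-\beta}+\frac{0.63}{2-\beta}.
\]
This expression increases with $\beta$ and exceeds $0.34$ at $\beta=1/6$. Hence $\E T_\infty-\E T_n\ge cn^{-\gamma}$ for large $n$.

On the other hand, for every $t>0$,
\[
\E T_\infty-\E T_n\le t\,d_K(T_n,T_\infty)+\int_t^\infty\PP(T_\infty>s)\,ds .
\]
By Gaussian concentration, the last integral is at most $1/n$ for $t=C\sqrt{\log n}$. The theorem follows. \qed

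\subsection{Proof of Theorem \ref{test}}
The bound on $d_K(T,D(G_P))$ was proved with Theorem \ref{be}, and we keep the coupling used there. Let $Q_n$ be the empirical measure of the $X_i'$, and let $\Sigma=\mathrm{Cov}_{Q_n}$.

The quantity $\frac n{n-1}\ip{\Sigma w}w$ is the average, over all permutations of the sample, of the mean of $\bar w^2$ over $\lfloor n/2\rfloor$ disjoint pairs. For $w\in\cV$ it differs from $\ip{\Sigma w}w$ by at most $C\rho^2$. Lemma \ref{squares} with $h=1$, followed by the inequalities of Minkowski and Markov, shows that w.o.p.
\[
|\ip{(\Sigma-I)w}w|\le\ip{Aw}w+L^6\rho^2\qquad(w\in\cV).
\]
Bernstein's inequality applied to $(u-Qu)^2$ shows that w.o.p.
\[
\ip{\Sigma u}u\le2|u|_Q^2+L^2\|u\|_\infty^2/n\qquad(u\in\cU).
\]
Let $\mathcal E$ be the event on which both statements hold, and fix a sample in $\mathcal E$.

Let $(\mathbb W_s)$ be a standard Brownian motion in $\cH$. The martingale $S^*_\tau=\Sigma^{1/2}\mathbb W_{1-e^{-\tau}}$ has $\Gamma_\tau=h^2\Sigma$. It satisfies (a) by the first statement. It satisfies (b) and (c) by the second statement, Gaussian tails and \eqref{hull}. Its limit has the law of $n^{-1/2}\sum_i(\xi_i-\bar\xi)\delta_{X_i'}$, where $\bar\xi$ is the mean of the $\xi_i$. By \eqref{U}, the value of $D$ at this measure differs from $T^*$ by at most $U\max_i|\xi_i-\bar\xi|$, which is at most $LU$ w.o.p. Proposition \ref{comp} and \eqref{lip} therefore give, on $\mathcal E$,
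\[
\sup_t|\PP(T^*\le t\mid X_1,\dots,X_n)-F(t)|\le L^a(\rho+U).
\]

Put $V=F(D(S_\infty))$. By \eqref{TS} and \eqref{lip}, $|F(T)-V|\le L^a(\rho+U)$. Since $F$ is continuous, we obtain on $\mathcal E$, with a larger $a$,
\[
V>1-\alpha+L^a(\rho+U)\ \Longrightarrow\ T>c_\alpha\ \Longrightarrow\ V\ge1-\alpha-L^a(\rho+U).
\]
The variable $V$ is independent of $U$. By \eqref{finite}, it is within Kolmogorov distance $L^a\rho$ of the uniform law on $[0,1]$. Hence
\[
|\PP(T>c_\alpha)-\alpha|\le L^a(2\rho+\E U)+\PP(\mathcal E^c)\le CL^a\rho
\]
for every $\alpha\in(0,1)$. \qed

\end{document}
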